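# Lifting Arbitrary Scalar Concentration Inequalities to Independent Random Matrices by Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two theorems that turn a concentration inequality for independent scalars into one for independent symmetric $d\times d$ matrices, using only the statement of the scalar inequality. A unit vector $v$ converts each matrix into a random scalar, such as an eigenvalue drawn from its spectral measure at $v$. The scalar statistic need not be additive, convex or Lipschitz. It is averaged over these scalars and over a subsample that keeps each observation with probability $p<1$.

The first theorem applies when the unconditional law of each scalar does not depend on $v$. It controls all $v$ at once, for every sample size $n$, at the cost of a factor $d^{\kappa(p)}$ in an exponential moment. Here $\kappa(p)\le 5/(1-p)^2$, and $\kappa(p)\to1$ as $p\to0$. The second theorem covers i.i.d. matrices of arbitrary law when the scalars take $K$ values, at a further cost of $n^{O(K)}$. Without subsampling, the cost can be exponential in $d$.

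## 1 Introduction

This paper asks whether a scalar concentration inequality implies its own matrix version, regardless of how it was proved. We begin with the way matrix versions are currently obtained.

### 1.1 Background: From Scalar to Matrix Inequalities

Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d. symmetric $d\times d$ matrices with eigenvalues in $[0,1]$, mean $\mathbf M$ and variance $\mathbf V$. Wang and Ramdas (2025) construct two data-dependent radii $D_n$ with

$$
\mathbb P\big(\lambda_{\max}(\overline{\mathbf X}_n-\mathbf M)\ge D_n\big)\le\alpha,\qquad \sqrt n\,D_n\to\sqrt{2\|\mathbf V\|\log(d/\alpha)}\quad\text{a.s.}\tag{1}
$$

These are counterparts of the scalar empirical Bernstein (EB) inequalities of Maurer and Pontil (2009) and Waudby-Smith and Ramdas (2024). To first order, the only change is that $\alpha$ becomes $\alpha/d$. The same pattern runs through Tropp (2012) and Howard et al. (2020). Each time, however, the scalar proof has to be rebuilt. Wang and Ramdas, for example, change the variance estimator because they lack a matrix form of one step in the Maurer–Pontil argument.

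The common tool in these works can be phrased in scalar terms. Given the data and a unit vector $v$, draw independent scalars $Y_i$, where $Y_i$ equals an eigenvalue of $\mathbf X_i$ with probability the squared length of the projection of $v$ on its eigenspace. Writing $\mathbb E_v$ for the expectation over these draws, we have $\mathbb E_vf(Y_i)=v^{\mathsf T}f(\mathbf X_i)v$.

Suppose that $\mathbb Ef(\mathbf X_i)=\mu_i(f)\mathbf I$ for all bounded $f$, and let $\mathbb E_0$ refer to independent $Y_i\sim\mu_i$. The Lieb–Tropp method then gives

$$
\mathbb E\exp\Big(\sup_v\mathbb E_vh\Big)\le d\;\mathbb E_0e^h\qquad\text{for every sum } h=\sum_if_i(Y_i).\tag{2}
$$

Many scalar inequalities concern statistics that are not sums: suprema of empirical processes, Kolmogorov–Smirnov distances, rank statistics, or the indicator that a confidence interval fails. For these, $\mathbb E_vh$ is a polynomial of degree up to $2n$ in $v$, and its supremum is no longer the top eigenvalue of a matrix sum. A net over the sphere costs a factor exponential in $d$.

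### 1.2 Our Contributions: Two Lifting Theorems

Inequality (2) is false for general $h$, by a factor exponential in $d$ (Proposition 5.1). We show that discarding any fixed fraction of the sample at random makes the factor polynomial.

Let $S\subseteq\{1,\dots,n\}$ contain each index independently with probability $p\in(0,1)$. From now on, $\mathbb E_v$ and $\mathbb E_0$ also average over $S$. Define

$$
\kappa(p)=\frac{1+3p+\sqrt{5p(1-p)}}{(1-p)^2}\le\frac5{(1-p)^2}.\tag{3}
$$

**Proposition 1.1** (Theorem 3.1, shortened). *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent, with $\mathbb Ef(\mathbf X_i)=\mu_i(f)\mathbf I$ for all bounded Borel $f$. For every bounded measurable function $h$ of $(S,(Y_i)_{i\in S})$ with $\mathbb E_0e^h\le1$,*

$$
\mathbb E\exp\Big(\frac1p\sup_v\mathbb E_vh\Big)\le d^{\kappa(p)}.
$$

Both ends of the range of $p$ are useful. Applying the proposition to sums and letting $p\to0$ recovers (2) exactly. Taking $p$ near $1$ preserves the expectation term of a scalar supremum inequality up to a factor $1+\varepsilon$. This gives a contraction principle for all independent, centered, bounded matrices (Corollary 3.3).

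The second theorem drops the distributional assumption.

**Proposition 1.2** (Theorem 4.1, shortened). *Let the $\mathbf X_i$ be i.i.d., and let the $Y_i$ be rounded to $K$ values. Take any scalar confidence set for a law on these values, with error probability $\beta$. Fix $p\in(0,1)$. With probability at least $1-\alpha$, for all $v$ simultaneously, the conditional probability that this set, computed from $(Y_i)_{i\in S}$, misses the population law in direction $v$ by more than $1/(n+1)$ in total variation is*

$$
O_p\!\left(\frac{\log(d/\alpha)+K\log(n+2)}{\log(1/\beta)}\right).
$$

When $\log n\ll\log(d/\alpha)\ll n$, inserting the Maurer–Pontil inequality into the second theorem returns the sharp constant in (1) (Corollary 4.2).

Both theorems follow from a statement that involves no matrices. For any family of coordinatewise randomizations of independent data, a uniform Chernoff bound for sums implies a uniform bound for all subsampled statistics (Theorem 3.2).

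## 2 Preliminaries

**Notation.** Bold letters denote real symmetric $d\times d$ matrices, $\preceq$ is the Loewner order, and $\|\cdot\|$ is the spectral norm. Scalar functions act on matrices through their eigenvalues. The letter $v$ always denotes a unit vector, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs. Throughout, $\alpha,\beta\in(0,1)$.

All measurable spaces are standard Borel. We write $\mu(f)=\int f\,d\mu$, $Y_S=(Y_i)_{i\in S}$ and $\mu_S=\bigotimes_{i\in S}\mu_i$. For the relative entropy $D$ we use convexity, the chain rule, and the Donsker–Varadhan formula

$$
D(\nu\|\mu)=\sup\{\nu(f): f\text{ bounded},\ \mu(e^f)\le1\}.\tag{4}
$$

**Readouts.** A *readout* of $\mathbf X_i$ is a measure $\mathbf Q_i$ on some space $\mathcal Y_i$ that depends measurably on $\mathbf X_i$, takes positive semidefinite values, and has total mass $\mathbf I$. It defines probability measures

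$$
\nu_{i,v}=v^{\mathsf T}\mathbf Q_i(\cdot)v,\qquad \mu_{i,v}=\mathbb E\,\nu_{i,v}.
$$

This is the Born rule of quantum mechanics. The readout is *isotropic* if $\mu_{i,v}$ does not depend on $v$. We use three examples.

- The *spectral readout* is $\mathbf Q_i(E)=1_E(\mathbf X_i)$, as in Section 1. It is isotropic if, for instance, the law of $\mathbf X_i$ is invariant under conjugation by signed permutations.
- The *rounded readout* applies when the spectrum lies in a fixed interval. Take $K\ge2$ equally spaced points $y_j$, including the endpoints. Set $\mathbf Q_i(\{y_j\})=r_j(\mathbf X_i)$, where $r_j$ interpolates linearly between the value $1$ at $y_j$ and $0$ at the other points. Then $\nu_{i,v}$ has mean $v^{\mathsf T}\mathbf X_iv$. Its second moment exceeds $v^{\mathsf T}\mathbf X_i^2v$ by at most a quarter of the squared spacing.
- The *sign readout* applies when $\|\mathbf X_i\|\le1$, and is $\mathbf Q_i(\{\pm1\})=(\mathbf I\pm\mathbf X_i)/2$. It is isotropic whenever $\mathbb E\mathbf X_i=0$.

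**Subsampled Statistics.** Let $S$ be as in Section 1.2, independent of everything else. Given the data, $\mathbb P_v$ is the law of $(S,Y_S)$ when the $Y_i\sim\nu_{i,v}$ are independent. Given reference laws $\mu_i$, $\mathbb P_0$ is its law when the $Y_i\sim\mu_i$ are independent. A *statistic* is a bounded measurable function $h$ of $(S,Y_S)$. Since $\mathbb E_vh$ is continuous in $v$, suprema over $v$ may be taken over countable dense sets.

**The Lieb–Tropp Bound.** The only fact about random matrices that we need is the following form of (2), proved in Appendix A.1.

**Lemma 2.1.** *For independent $\mathbf X_i$, arbitrary readouts and bounded measurable $f_i$,*

$$
\mathbb E\exp\Big(\sup_v\sum_{i=1}^n\big[\nu_{i,v}(f_i)-\log\mu_{i,v}(e^{f_i})\big]\Big)\le d.
$$

## 3 First Lifting Theorem: A Common Reference Law

We state the theorem for any set of directions whose laws are dominated by a common reference. For isotropic readouts, $\mathcal V$ is the whole sphere and $A=1$.

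**Theorem 3.1** (First lifting theorem). *Let $\mathbf X_1,\dots,\mathbf X_n$ be independent, with arbitrary readouts, and let $p\in(0,1)$. Let $\mu_i$ be probability measures and $a_i\ge1$. Let $\mathcal V$ be a nonempty set of unit vectors with $\mu_{i,v}\le a_i\mu_i$ for all $i$ and all $v\in\mathcal V$. Put $A=\prod_ia_i$. Then every statistic $h$ satisfies*

$$
\mathbb E\exp\Big(\frac1p\sup_{v\in\mathcal V}\mathbb E_vh\Big)\le(Ad)^{\kappa(p)}\,(\mathbb E_0e^h)^{1/p}.\tag{5}
$$

*In particular, if an event $F$ has $\mathbb P_0(F)\le\beta$, then with probability at least $1-\alpha$,*

$$
\sup_{v\in\mathcal V}\mathbb P_v(F)\le\frac{p\kappa(p)\log(Ad)+p\log(1/\alpha)+\log2}{\log(1/\beta)}.\tag{6}
$$

The event $F$ can be the rejection region of any test, or the event that a confidence sequence fails at some time up to $n$. The direction may be chosen after seeing all the data.

We deduce Theorem 3.1 from the following result.

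**Theorem 3.2** (From sums to all statistics). *Let $X_1,\dots,X_n$ be independent random elements, let $\Theta$ be countable, and let $L\ge0$. For each $i$ and $\theta\in\Theta$, let $\nu_{i,\theta}$ be a probability measure on $\mathcal Y_i$ that is a measurable function of $X_i$. Let $\mu_i$ be probability measures on $\mathcal Y_i$. Suppose that*

$$
\mathbb E\exp\Big(\sup_\theta\sum_{i=1}^n\nu_{i,\theta}(f_i)\Big)\le e^L\tag{7}
$$

*for all bounded measurable $f_i$ with $\mu_i(e^{f_i})\le1$. Define $\mathbb E_\theta$ in the same way as $\mathbb E_v$. Then for every $p\in(0,1)$ and every statistic $h$,*

$$
\mathbb E\exp\Big(\frac1p\sup_\theta\mathbb E_\theta h\Big)\le e^{\kappa(p)L}\,(\mathbb E_0e^h)^{1/p}.
$$

*Proof Sketch.* By duality, it suffices to bound the relative entropy of $Y_S$ with respect to $\mu_S$ when $\theta$ is selected from the data. The difficulty is that $\theta$ may encode far more than $L$ nats about the sample.

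Let each index be *measured* (we see $Y_i$) with probability $s$, *revealed* (we see $X_i$) with probability $r$, and *hidden* with probability $u=1-s-r$. Let $G(s,r)$ be the average relative entropy of what we see. Applying (7) conditionally, to a fraction $\tau$ of the hidden indices, gives

$$
\tau u\,\partial_sG(s,r)\le G(s,r+\tau u)-G(s,r)+L.\tag{8}
$$

Measured indices can thus be exchanged for revealed ones, whose relative entropy does not involve $\theta$. We solve (8) by a maximum principle, choosing $\tau$ smaller as hidden indices become scarce. This choice keeps $n$ out of the bound. Appendix A.2 contains the full proof. ∎

*Proof of Theorem 3.1.* If $\mu_i(e^{f_i})\le1$, then $\mu_{i,v}(e^{f_i})\le a_i$ on $\mathcal V$. Lemma 2.1 therefore gives (7) with $L=\log(Ad)$ on a countable dense subset of $\mathcal V$, and (5) follows. For (6), take $h=\log(1/\beta)1_F$, note that $\mathbb E_0e^h\le2$, and apply Markov's inequality. ∎

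We first consider $p$ close to $1$. For $p=1/(1+\varepsilon)$ with $0<\varepsilon\le1$,

$$
p\kappa(p)=\varepsilon^{-1}+\sqrt5\,\varepsilon^{-3/2}+4\varepsilon^{-2}\le8\varepsilon^{-2}.
$$

For isotropic readouts, (5) and Jensen's inequality then give

$$
\mathbb E\exp\Big(\sup_v\mathbb E_vh\Big)\le d^{8/\varepsilon^2}\,\mathbb E_0e^h.\tag{9}
$$

Write $\ell_\varepsilon=8\varepsilon^{-2}\log d+\log(1/\alpha)$. For convex statistics, the subsample disappears from the statement.

**Corollary 3.3** (Matrix contraction principle). *Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent, with $\mathbb E\mathbf Z_i=0$ and $\|\mathbf Z_i\|\le1$. For every convex $\Phi:\mathbb R^n\to\mathbb R$ and $0<\varepsilon\le1$,*

$$
\mathbb E\sup_v\exp\Phi\Big(\frac{v^{\mathsf T}\mathbf Z_1v}{1+\varepsilon},\dots,\frac{v^{\mathsf T}\mathbf Z_nv}{1+\varepsilon}\Big)\le d^{8/\varepsilon^2}\,\mathbb E\exp\Phi(\sigma_1,\dots,\sigma_n).\tag{10}
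$$

*Consequently, for any nonempty set $T\subset\mathbb R^n$ of vectors with Euclidean norm at most $\rho$, with probability at least $1-\alpha$,*

$$
\sup_{t\in T}\lambda_{\max}\Big(\sum_it_i\mathbf Z_i\Big)\le(1+\varepsilon)\Big(\mathbb E\sup_{t\in T}\sum_it_i\sigma_i+2\rho\sqrt{\ell_\varepsilon}\Big).\tag{11}
$$

*Proof.* Use the sign readout and $h=\Phi\big((Y_i1_{\{i\in S\}})_{i\le n}\big)$. Jensen's inequality gives $\mathbb E_vh\ge\Phi\big((p\,v^{\mathsf T}\mathbf Z_iv)_{i\le n}\big)$ and $\mathbb E_0e^h\le\mathbb Ee^{\Phi(\sigma)}$. Thus (9) implies (10).

Let $W=\sup_{t\in T}\langle t,\sigma\rangle$. The logarithmic Sobolev inequality on the cube yields $\log\mathbb Ee^{\lambda W}\le\lambda\mathbb EW+\lambda^2\rho^2$ for $\lambda>0$ (Boucheron et al., 2013, proof of Theorem 5.3). Apply (10) with $\Phi=\lambda\sup_{t\in T}\langle t,\cdot\rangle$ and $\lambda=\sqrt{\ell_\varepsilon}/\rho$, and then Markov's inequality. ∎

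The example $\mathbf Z_i=\sigma_i\mathbf I$ shows that the coefficient of the expected supremum in (11) cannot be less than $1$. No entropy condition on $T$ is needed, and none is needed for classes of spectral functions either.

**Corollary 3.4** (Matrix Talagrand–Bousquet inequality). *Let the $\mathbf X_i$ be i.i.d., with $\mathbb E1_E(\mathbf X_1)\preceq a\mu(E)\mathbf I$ for all Borel $E$, where $\mu$ is a probability measure and $a\ge1$. Let $\mathcal F$ be a countable class of $[0,1]$-valued Borel functions with $\mu$-variance at most $\varsigma^2$. Put $\mathcal R=\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n(f(Y_i)-\mu(f))$ for i.i.d. $Y_i\sim\mu$. For $0<\varepsilon\le1$, with probability at least $1-\alpha$,*

$$
\sup_{f\in\mathcal F}\lambda_{\max}\Big(\sum_i\big(f(\mathbf X_i)-\mathbb Ef(\mathbf X_i)\big)\Big)\le(1+\varepsilon)\,a\Big(\mathcal R+\sqrt{2(n\varsigma^2+2\mathcal R)\ell_\varepsilon}+\frac{\ell_\varepsilon}3\Big).
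$$

The proof is in Appendix A.3. At the other end of the range, small $p$ preserves the constant in front of $\log d$.

**Example 3.5** (Matrix Dvoretzky–Kiefer–Wolfowitz inequality). Let the $\mathbf X_i$ be i.i.d., with $\mathbb E1_{(-\infty,t]}(\mathbf X_1)=H(t)\mathbf I$ for all $t$. Put

$$
\Gamma_n=\sup_t\Big\|\frac1n\sum_i1_{(-\infty,t]}(\mathbf X_i)-H(t)\mathbf I\Big\|,\qquad N_t=\sum_{i\in S}\big(1_{\{Y_i\le t\}}-H(t)\big).
$$

For $0<\delta<1$, take $h=2(1-\delta)\sup_tN_t^2/|S|$, with $0/0=0$. Massart (1990) gives $\mathbb P_0(2\sup_tN_t^2/|S|>z)\le2e^{-z}$, so $\mathbb E_0e^h\le2/\delta$. By Cauchy–Schwarz, $\mathbb E_v[N_t^2/|S|]\ge(\mathbb E_vN_t)^2/(pn)$. Hence $\sup_v\mathbb E_vh\ge2(1-\delta)pn\Gamma_n^2$.

Suppose that $\ell=\log(d/\alpha)\ge3$, and use (5) with $p=\ell^{-2/3}$ and $\delta=1/\ell$. With probability at least $1-\alpha$,

$$
2n\Gamma_n^2\le\ell+O(\ell^{2/3}\log\ell),
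$$

with an absolute implied constant. The leading term has Massart's sharp constant, for every $n$.

## 4 Second Lifting Theorem: Arbitrary Distributions

We now allow every direction to have its own unknown law. Consider a readout with $K$ outcomes. A *scalar confidence set with error probability $\beta$* assigns to each value of $(S,Y_S)$ a set $\mathcal C$ of laws on these outcomes. It must satisfy $\mathbb P(\mu\notin\mathcal C)\le\beta$ for every $\mu$ when the $Y_i$ are i.i.d. with law $\mu$. Any procedure that is valid at each fixed sample size qualifies.

**Theorem 4.1** (Second lifting theorem). *Let $\mathbf X_1,\dots,\mathbf X_n$ be i.i.d., with a common readout that has $K$ outcomes, and write $\mu_v=\mu_{1,v}$. Let $\mathcal C$ be a scalar confidence set with error probability $\beta$. For $p\in(0,1)$, put*

$$
\eta=\frac{p\big[\kappa(p)\log(ed)+K\log(e(n+2))+\log(1/\alpha)\big]+\log2}{\log(1/\beta)}.\tag{12}
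$$

*Then with probability at least $1-\alpha$, for all unit vectors $v$,*

$$
\mathbb P_v\Big(\mathcal C\text{ contains no law within total variation distance }\tfrac1{n+1}\text{ of }\mu_v\Big)\le\eta.
$$

*Proof.* Let $\mathcal G$ be the set of laws whose masses are multiples of $1/((n+1)K)$. Then

$$
|\mathcal G|=\binom{(n+2)K-1}{K-1}\le(e(n+2))^K.
$$

Every law $\mu$ satisfies $\sum_j\lceil nK\mu(\{j\})\rceil\le(n+1)K$. Hence some $g\in\mathcal G$ has $\mu\le(1+1/n)g$. Such a $g$ is within $1/(n+1)$ of $\mu$ in total variation.

The sets $\mathcal V_g=\{v:\mu_v\le(1+1/n)g\}$ therefore cover the sphere. On each nonempty $\mathcal V_g$, apply (6) with reference law $g$, constant $A=(1+1/n)^n\le e$, event $F=\{g\notin\mathcal C\}$, and level $\alpha/|\mathcal G|$. A union bound over $g$ finishes the proof. ∎

For mean estimation, let the eigenvalues lie in $[0,1]$ and use the rounded readout. Let $\Lambda$ be any lower confidence bound for the mean of i.i.d. $[0,1]$-valued scalars, with $\beta$ small enough that $\eta<1$. Take $\mathcal C$ to be the set of laws with mean at least $\Lambda$. With probability at least $1-\alpha$,

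$$
v^{\mathsf T}\mathbf Mv\ \ge\ \sup\{t:\mathbb P_v(\Lambda\ge t)>\eta\}-\frac1{n+1}\qquad\text{for all }v.\tag{13}
$$

The right side is fully empirical. For a given $v$, it can be approximated by running the scalar procedure on simulated readouts and taking a quantile.

The next corollary shows that this generic conversion can retain the sharp constant. Its proof, in Appendix A.4, uses only the statement of the Maurer–Pontil inequality.

**Corollary 4.2** (Sharp matrix EB by lifting). *Let $d$ and $\alpha$ vary with $n$ so that $\ell=\log(d/\alpha)$ satisfies $\ell/\log n\to\infty$ and $\ell/n\to0$. There is a deterministic sequence $e_n\to0$ such that, for all i.i.d. matrices with eigenvalues in $[0,1]$,*

$$
\mathbb P\bigg(\lambda_{\max}(\overline{\mathbf X}_n-\mathbf M)>\big(\|\widehat{\mathbf V}_n\|^{1/2}+e_n\big)\sqrt{\frac{2\ell}n}\bigg)\le\alpha,
$$

*where $\widehat{\mathbf V}_n=\frac1n\sum_i(\mathbf X_i-\overline{\mathbf X}_n)^2$.*

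## 5 Comparisons

### 5.1 Matrix Concentration Inequalities

The results of Tropp (2012), Howard et al. (2020) and Wang and Ramdas (2025) concern matrix sums. So do the intrinsic-dimension EB inequalities of Martinez-Taboada and Ramdas (2026) and the Gaussian comparison theorems of Tropp (2026). For a single sum, these specialized bounds remain preferable. In particular, Corollary 4.2 illustrates the method and does not improve on (1).

Nonlinear matrix concentration (Paulin et al., 2016; Huang and Tropp, 2021; Ercan, 2026) bounds a matrix-valued function under conditions on its increments. Theorem 3.1 has no condition on increments, and $\mathbb E_vh$ need not be a quadratic form in $v$.

The closest comparison results that we know concern convex functions. With unspecified universal constants, (11) can be derived by chaining matrix Hoeffding bounds and invoking the Bernoulli theorem of Bednorz and Latała (2014). The subgaussian comparison theorem of van Handel (2025) passes from Laplace transform bounds to all convex functions, with a Gaussian reference and a universal dilation. Theorem 3.2 uses the product structure instead of majorizing measures. It permits every product reference law and nonconvex statistics, and it reduces the dilation in (10) to $1+\varepsilon$.

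### 5.2 Information-Theoretic Bounds

Controlling selection bias by relative entropy is the approach of Russo and Zou (2016). The exponent $1/p$ in (5) is the one in Shearer's inequality and in Finner (1992). Conditioning on a random set of coordinates and applying the chain rule is a device used by Raghavendra and Tan (2012) and Brandão and Harrow (2013).

Blanc (2023) shows that subsampling protects against adaptively chosen queries. In our setting the direction is selected with access to the entire sample. Aaronson (2007) shows that a quantum state fitted to data generalizes with complexity of order $\log d$, for losses averaged over measurements. Theorem 3.1 gives a bound of this order for arbitrary joint statistics of the subsampled outcomes of isotropic measurements. To our knowledge, the recursion (8) and its solution are new.

### 5.3 Lower Bounds

The main features of the two theorems are needed even for diagonal matrices.

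**Proposition 5.1.** *The following hold for spectral readouts of independent diagonal matrices, with $d\ge2$.*

1. *For no $p$ can the exponent $\kappa(p)$ in (5) be replaced by a number less than $1$.*
2. *There is an isotropic example with $n=(d-1)^2$ in which, for every $p\in(0,1]$, one has $\mathbb E_0e^h\le1$ and $\mathbb E\sup_v\mathbb E_vh\ge0.045\,(d-1)\,p^{d-1}$.*
3. *For each $p$ and all sufficiently large $n$, there is an i.i.d. example with $K=2d$ outcomes in which $\mathbb E_0e^h\le1$ under every reference law $\mu_v$, but $\mathbb E\sup_v\mathbb E_vh\ge p(d-1)/5$.*

The proof is in Appendix A.5. At $p=1$, part 2 and Jensen's inequality force a factor exponential in $d$. Taking $d-1=\lfloor1/(2(1-p))\rfloor$ shows that any valid exponent is at least of order $[(1-p)\log\frac1{1-p}]^{-1}$ as $p\to1$. Part 3 shows that without a common reference law, validity under each $\mu_v$ does not limit the cost to order $\log d$.

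## 6 Summary

We have shown that arbitrary scalar concentration inequalities for independent data transfer to random matrices after subsampling. The first theorem assumes a common reference law and costs $d^{\kappa(p)}$ for isotropic readouts, whatever the sample size. The second treats any i.i.d. law through a $K$-valued readout, at a further cost of $n^{O(K)}$.

Three questions remain open.

- Our proof reveals coordinates in arbitrary order. It therefore does not cover the martingale dependence allowed in the second inequality of Wang and Ramdas.
- As $p\to1$, the best exponent lies between order $(1-p)^{-1}$, up to a logarithm, and order $(1-p)^{-2}$.
- We do not know whether (10) holds with $\varepsilon=0$ and a factor polynomial in $d$.

## A Additional Proofs

### A.1 Proof of Lemma 2.1

Let $\mathbf W_i=\int e^{f_i}\,d\mathbf Q_i$, whose eigenvalues are bounded away from $0$ and $\infty$. Lieb's concavity theorem gives

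$$
\mathbb E\operatorname{tr}\exp(\mathbf H+\log\mathbf W_i)\le\operatorname{tr}\exp(\mathbf H+\log\mathbb E\mathbf W_i)
$$

for every fixed symmetric $\mathbf H$ (Tropp, 2012, Corollary 3.3). Applying this to one index at a time,

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_i(\log\mathbf W_i-\log\mathbb E\mathbf W_i)\Big)\le d.
$$

The map $f\mapsto\int f\,d\mathbf Q_i$ is positive and unital, and the logarithm is operator concave. The operator Jensen inequality (Choi, 1974) thus gives $\log\mathbf W_i\succeq\int f_i\,d\mathbf Q_i$. The scalar Jensen inequality gives $v^{\mathsf T}(\log\mathbb E\mathbf W_i)v\le\log\mu_{i,v}(e^{f_i})$. The lemma follows because $\operatorname{tr}e^{\mathbf H}\ge\exp(v^{\mathsf T}\mathbf Hv)$ for all $v$. ∎

### A.2 Proof of Theorem 3.2

We first construct the function used in the maximum principle.

**Lemma A.1.** *For $\delta>0$, let $\varphi(x)=c_1x+c_2x^2$ with $c_1=1+\delta$ and $c_2=4+5/(4\delta)$. For every $x>0$ there is $\tau\in(0,1)$ such that*

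$$
\tau(1+x)\varphi'(x)-\varphi\Big(\frac x{1-\tau}\Big)+\varphi(x)\ge1.
$$

*Proof.* Put $\gamma=3+1/(4\delta)$, $y=\delta+\gamma x$ and $\tau=1/(1+y)$. Then $1/(1-\tau)=1+1/y$. After multiplying by $1+y$ and cancelling $c_1x+2c_2x^2$, the claim reads

$$
c_1+2c_2x\ \ge\ 1+y+\frac{c_1x}y+c_2x^2\Big(\frac3y+\frac1{y^2}\Big).
$$

Since $y\ge\gamma x$ and $y^2\ge4\delta\gamma x$, we have $x(3/y+1/y^2)\le1$. Also $y\ge\delta$. The right side is therefore at most $c_1+(\gamma+c_1/\delta)x+c_2x$. Finally, $\gamma+c_1/\delta=c_2$. ∎

**Step 1: Reduction to relative entropy.** By monotone convergence, we may assume that $\Theta$ is finite. Write $P=\bigotimes_iP_i$ for the law of $X=(X_1,\dots,X_n)$. Let $Z=p^{-1}\max_\theta\mathbb E_\theta h$, and let $\theta(X)$ be the first maximizer. Define

$$
d\widetilde P=\frac{e^Z}{\mathbb Ee^Z}\,dP,\qquad\Delta=D(\widetilde P\|P).
$$

As $Z$ is bounded, $\Delta$ is finite.

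Draw $X\sim\widetilde P$. Given $X$, draw independent $Y_i\sim\nu_{i,\theta(X)}$. Below, $\widetilde{\mathbb E}$ and $\mathcal L$ denote expectations and laws in this experiment. For disjoint index sets $S$ and $R$, put

$$
g(S,R)=D\big(\mathcal L(Y_S,X_R)\,\|\,\mu_S\otimes P_R\big).
$$

For $s,r\ge0$ with $s+r\le1$, place each index independently in $S$ with probability $s$, in $R$ with probability $r$, and in neither with probability $u=1-s-r$. Let $G(s,r)$ be the resulting average of $g(S,R)$.

For each fixed $S$, formula (4) gives

$$
\widetilde{\mathbb E}h(S,Y_S)\le g(S,\varnothing)+\log\mu_S(e^{h(S,\cdot)}).
$$

Averaging over $S$ and using concavity of the logarithm, we get $p\,\widetilde{\mathbb E}Z\le G(p,0)+\log\mathbb E_0e^h$. Since $\log\mathbb Ee^Z=\widetilde{\mathbb E}Z-\Delta$, it remains to prove

$$
G(p,0)\le p\Delta+p\kappa(p)L.\tag{14}
$$

**Step 2: Exchanging measured for revealed indices.** Fix pairwise disjoint sets $S,R,B$, and let $W=(Y_S,X_R)$. For $i\in B$, define

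$$
m_i=\widetilde{\mathbb E}\,D\big(\mathcal L(Y_i\mid W)\|\mu_i\big),\qquad J=\widetilde{\mathbb E}\,D\big(\mathcal L(X_B\mid W)\|P_B\big).
$$

The chain rule gives the following identities in $[0,\infty]$:

$$
g(S\cup\{i\},R)=g(S,R)+m_i,\qquad g(S,R\cup B)=g(S,R)+J.
$$

We claim that $\sum_{i\in B}m_i\le J+L$.

Given $X$, the vector $Y_B$ is independent of $W$. We may therefore choose the conditional law given $W=w$ so that, for every $w$ and $i\in B$, the variable $Y_i$ still has law $\nu_{i,\theta(X)}$ given $X$. Take bounded $f_i$ with $\mu_i(e^{f_i})\le1$ for $i\in B$, and put

$$
M(X_B)=\max_\theta\sum_{i\in B}\nu_{i,\theta}(f_i).
$$

Assumption (7), with $f_i=0$ outside $B$, says that $P_B(e^M)\le e^L$. By (4),

$$
\sum_{i\in B}\widetilde{\mathbb E}[f_i(Y_i)\mid W=w]\le\widetilde{\mathbb E}[M(X_B)\mid W=w]\le D\big(\mathcal L(X_B\mid W=w)\|P_B\big)+L.
$$

For each $w$, take the supremum over the $f_i$ using (4). Integrating over $w$ proves the claim.

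With $B=\{i\}$, the claim gives $g(S\cup\{i\},R)\le g(S,R\cup\{i\})+L$. Since $g(\varnothing,R)\le\Delta$, induction on $|S|$ shows that every $g(S,R)$ is finite. Hence $G$ is a polynomial, and

$$
\sum_{i\in B}\big[g(S\cup\{i\},R)-g(S,R)\big]\le g(S,R\cup B)-g(S,R)+L.\tag{15}
$$

Differentiating the product weights that define $G$ gives

$$
u\,\partial_sG(s,r)=\mathbb E_{S,R}\sum_{i\notin S\cup R}\big[g(S\cup\{i\},R)-g(S,R)\big].
$$

Let $B$ contain each index outside $S\cup R$ independently with probability $\tau$. Averaging (15) over $S,R,B$ proves (8) for every $\tau\in(0,1)$.

**Step 3: The boundary condition.** By the chain rule and convexity,

$$
g(\varnothing,R)\le\sum_{i\in R}\widetilde{\mathbb E}\,D\big(\mathcal L(X_i\mid X_1,\dots,X_{i-1})\|P_i\big).
$$

The same sum over all $i$ equals $\Delta$. Averaging over $R$ gives

$$
G(0,r)\le r\Delta.\tag{16}
$$

**Step 4: The maximum principle.** Fix $L'>L$ and $\delta>0$, and take $\varphi$ from Lemma A.1. On the region $s,r\ge0$, $u>0$, set

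$$
U(s,r)=(s+r)\Delta+L'\varphi(s/u).
$$

We show that $G\le U$ on this region.

Since $G$ is a polynomial, (16) implies $G(s,r)\le r\Delta+Cs$ for some finite $C>0$. Also $U(s,r)\ge r\Delta+L's/u$. Thus $G\le U$ wherever $u\le L'/C$.

Suppose that $G>U$ somewhere. Then for some $\zeta>0$ the set $\{G-U\ge\zeta\}$ is nonempty, and it is compact by the previous paragraph. Choose a point $(s,r)$ in it with the least value of $s$. By (16), $s>0$. Minimality and continuity imply that

- $G(s,r')-U(s,r')\le\zeta$ for all $r'\in[0,1-s)$, with equality at $r'=r$;
- $\partial_sU(s,r)\le\partial_sG(s,r)$.

Combining these facts with (8), we obtain, for every $\tau\in(0,1)$,

$$
\tau u\,\partial_sU(s,r)\le U(s,r+\tau u)-U(s,r)+L.
$$

Put $x=s/u>0$. Then

$$
u\,\partial_sU(s,r)=u\Delta+L'(1+x)\varphi'(x),
$$

$$
U(s,r+\tau u)-U(s,r)=\tau u\Delta+L'\Big[\varphi\Big(\frac x{1-\tau}\Big)-\varphi(x)\Big].
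$$

The terms containing $\Delta$ cancel. Choosing $\tau$ as in Lemma A.1 leaves $L'\le L$, a contradiction. Hence $G\le U$.

**Step 5: Conclusion.** Evaluate $G\le U$ at $(p,0)$ and let $L'\downarrow L$. With $x=p/(1-p)$,

$$
G(p,0)\le p\Delta+L\Big(x+4x^2+\delta x+\frac{5x^2}{4\delta}\Big).
$$

For $\delta=\sqrt{5x}/2$, the expression in parentheses equals $x(1+\sqrt{5x}+4x)=p\kappa(p)$. This proves (14). ∎

### A.3 Proof of Corollary 3.4

Define

$$
\mathbf Q_i(E)=\mu(E)\mathbf I+a^{-1}\big(1_E(\mathbf X_i)-\mathbb E1_E(\mathbf X_i)\big).
$$

The domination assumption makes $\mathbf Q_i(E)$ positive semidefinite. Thus $\mathbf Q_i$ is an isotropic readout with law $\mu$.

For $0<\lambda<3$, take $h=\lambda\sup_f\sum_{i\in S}(f(Y_i)-\mu(f))$. Let $\Xi$ denote the left side of the asserted inequality. Moving the supremum over $f$ outside $\mathbb E_v$ gives $\sup_v\mathbb E_vh\ge\lambda p\,\Xi/a$.

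By Jensen's inequality, $\mathbb E_0e^h$ is at most the corresponding moment for the full sample. With $w=n\varsigma^2+2\mathcal R$, the inequality of Bousquet (2002) (see Boucheron et al., 2013, Theorem 12.5) gives

$$
\log\mathbb E_0e^h\le\lambda\mathcal R+w(e^\lambda-1-\lambda)\le\lambda\mathcal R+\frac{w\lambda^2}{2(1-\lambda/3)}.
$$

By (9) and Markov's inequality, with probability at least $1-\alpha$,

$$
\frac{\Xi}{(1+\varepsilon)a}\le\mathcal R+\frac{w\lambda}{2(1-\lambda/3)}+\frac{\ell_\varepsilon}\lambda.
$$

The right side is deterministic, and its infimum over $\lambda$ is $\mathcal R+\sqrt{2w\ell_\varepsilon}+\ell_\varepsilon/3$. ∎

### A.4 Proof of Corollary 4.2

Fix $p,\eta\in(0,1)$ and $K\ge2$. The error terms below depend only on these constants and on $n$ and $\ell$.

Use the rounded readout of $\mathbf X_i-\mathbf M$ on $[-1,1]$. Every $\mu_v$ then has mean zero. Let $k=|S|$, and let $\overline Y$ and $\hat s^2$ be the mean and Bessel-corrected variance of $Y_S$. By Theorem 4 of Maurer and Pontil (2009), rescaled to $[-1,1]$,

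$$
\Lambda=\overline Y-\sqrt{\frac{2\hat s^2\log(2/\beta)}k}-\frac{14\log(2/\beta)}{3(k-1)}
$$

is a lower confidence bound with error probability $\beta$. We set $\Lambda=-1$ if $k<2$.

Choose $\beta$ to satisfy (12). Since $\kappa(p)\ge1$ and $\log n=o(\ell)$,

$$
\log(2/\beta)\le\big(p\kappa(p)/\eta+o(1)\big)\ell.
$$

Work on the event in Theorem 4.1. Let $\lambda=\lambda_{\max}(\overline{\mathbf X}_n-\mathbf M)$, which we may assume positive, and let $v$ be a corresponding eigenvector. Then $\mathbb P_v(\Lambda\le2/(n+1))\ge1-\eta$.

Under $\mathbb P_v$, each of $k$, $\sum_{i\in S}Y_i$ and $\sum_{i\in S}Y_i^2$ has variance at most $n$. By Chebyshev's inequality, all three lie within $2\sqrt{n/(1-\eta)}$ of their means with probability greater than $\eta$. Some outcome therefore has this property and also satisfies $\Lambda\le2/(n+1)$.

Since $\frac1n\sum_iv^{\mathsf T}(\mathbf X_i-\mathbf M)^2v=v^{\mathsf T}\widehat{\mathbf V}_nv+\lambda^2$, that outcome has

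$$
k=pn+O(\sqrt n),\qquad\overline Y=\lambda+O(n^{-1/2}),\qquad\hat s^2\le\|\widehat{\mathbf V}_n\|+\lambda^2+(K-1)^{-2}+o(1).
$$

Substituting these estimates, and using $1\ll\ell\ll n$, gives

$$
\lambda\le\sqrt{\frac{\kappa(p)}\eta}\Big(\|\widehat{\mathbf V}_n\|^{1/2}+\lambda+\frac1{K-1}+o(1)\Big)\sqrt{\frac{2\ell}n}.
$$

As $\lambda\le1$ and $\|\widehat{\mathbf V}_n\|\le1$, this forces $\lambda=o(1)$. The $\lambda$ on the right is thus absorbed in the error term.

Given any $e>0$, choose $p$ small, $\eta$ close to $1$ and $K$ large. The asserted bound then holds with $e$ in place of $e_n$ for all large $n$, uniformly over distributions. A diagonal choice gives $e_n\to0$. ∎

### A.5 Proof of Proposition 5.1

Let $\mathsf e_1,\dots,\mathsf e_d$ be the standard basis.

*Part 1.* Let all diagonal entries be independent uniform signs, and let $h=\sum_{i\in S}(Y_i-\log\cosh1)$. Then $\mathbb E_0e^h=1$. The variable $\exp(p^{-1}\mathbb E_{\mathsf e_j}h)$ is the density of the law $P^{(j)}$ that tilts the $j$th diagonal entries to have mean $\tanh1$.

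Let $E_j$ be the event that the $j$th diagonal entry of $\sum_i\mathbf X_i$ is strictly the largest. These events are disjoint, so the left side of (5) is at least $\sum_jP^{(j)}(E_j)$. This tends to $d$ as $n\to\infty$.

*Part 2.* Put $b=d-1$. Arrange the indices in $b$ blocks of size $b$, and let

$$
\mathbf X_{jl}=\sigma_{jl}(\mathbf I-2\mathsf e_j\mathsf e_j^{\mathsf T}),\qquad1\le j,l\le b,
$$

with independent uniform signs $\sigma_{jl}$. The readout is isotropic with uniform signs as outcomes, and $\mathbb E_vY_{jl}=\sigma_{jl}(1-2v_j^2)$. Take

$$
h=\sum_{j=1}^b1_{\{\text{block }j\,\subseteq\,S\}}\Big(0.3\prod_lY_{jl}-0.045\Big).
$$

Since $\cosh0.3\le e^{0.045}$, we have $\mathbb E_0e^h\le1$.

For $j\le b$, set $v_j^2=1/(2b)$ if $\prod_l\sigma_{jl}=-1$, and $v_j=0$ otherwise. Put the remaining mass on $v_d$. Then $\mathbb E_v\prod_lY_{jl}$ equals $-(1-1/b)^b\ge-1/e$ in the first case and $1$ in the second. Its average over the data is at least $(1-1/e)/2>0.3$. Hence $\mathbb E\sup_v\mathbb E_vh\ge bp^b(0.09-0.045)$.

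*Part 3.* Let $n\ge d$ and $\mathbf X_i=3\operatorname{diag}(1,\dots,d)+\sigma_i\mathbf I$. An outcome $3j\pm1$ consists of a label $j$ and a sign. Under every $\mu_v$, the sign is uniform and independent of the label. Write $\xi_i$ for the sign component of $Y_i$, and take

$$
h=\sum_{j\in S,\ j<d}1_{\{\text{label }j\text{ occurs in }Y_S\}}\big(\xi_j-\tfrac12\big).
$$

Conditioning on $S$ and the labels, and using $\cosh1\le e^{1/2}$, gives $\mathbb E_0e^h\le1$ under each $\mu_v$.

Given the data, let $v$ have equal coordinates on $\{j<d:\sigma_j=1\}\cup\{d\}$ and vanish elsewhere. Each $j<d$ with $\sigma_j=1$ contributes at least $\frac p2\big(1-(1-p/d)^{n-1}\big)$ to $\mathbb E_vh$, and the other terms vanish. For large $n$, each such contribution is at least $2p/5$. The expected number of such $j$ is $(d-1)/2$, which proves the claim. ∎
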